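\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\bs}{\setminus}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dens}{\operatorname{dens}}
\newcommand{\pend}{\hfill $\square$ \medskip}

\title{The max-formula for convex operators:\\
exact conditions on pre-image and image spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Necessary and sufficient conditions are given for the max-formula of convex analysis to
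hold with linear operators as subgradients. The formula holds for all normal cones with
the monotone sequence property if, and only if, the pre-image space has density at most
$\aleph_1$; on $L^\infty$, it is therefore equivalent to the continuum hypothesis. An
approximate formula, which needs no order completeness and recovers the set-valued
subdifferential of Hamel and Schrage, characterizes the separable spaces. On the image
side, the existence of one linear minorant for each continuous sublinear operator is shown
to force a Banach lattice to be Dedekind complete, and a normal cone in a space not
containing $\ell_\infty$ to be Daniell. For normal cones with non-empty interior, it
forces all continuous convex operators to be subdifferentiable. The main tool for the
completeness results is a sublinear operator whose linear minorants extend a given vector
measure.
\end{abstract}

\section{Introduction}

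This paper asks where linear operators can serve as subgradients of vector-valued convex
functions. We give exact conditions, first on the pre-image space and then on the image
space, for the existence of such subgradients and for the max-formula, which represents
the directional derivative as the greatest value of a subgradient.

Hamel and Schrage \cite{HS} obtained a max-formula for set-valued convex functions in which
pairs of functionals take the place of operators. It needs neither normality nor
completeness of the order. As a contrast, they refer to \cite[Theorem 6.1]{Borwein82} and
list three requirements of the operator theory: a Minkowski differentiability space as
pre-image space, a closed normal ordering cone, and the monotone sequence property. This
raises the question which of these requirements belong to the problem and which only to a
proof. The answer tells us where the set-valued subdifferential cannot be replaced by
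operators.

Sufficient conditions have been found along three lines. Valadier \cite{Valadier} worked
in Dedekind complete vector lattices, and Fel'dman \cite{Feldman} showed by iterated
directional differentiation that infima of chains are enough, see also \cite{Borwein84}.
Zowe \cite{Zowe} and Borwein \cite{Borwein82} combined conditions on the cone with
conditions on the pre-image space. For sublinear operators into $C(K)$, Linke obtained
linear minorants on separable spaces from Michael's selection theorem, see \cite{Linke};
obstructions to continuous selections in the non-metrizable case are the subject of
\cite{CL}, \cite{Magerl}, \cite{Linke}.

Less is known about necessity. The theorem of Bonnice, Silverman and To \cite{BS}, \cite{To}
derives order completeness from the Hahn--Banach \emph{extension} property, which is much
stronger than the existence of subgradients. The closest work is that of N\'emeth. He
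characterized the cones for which directional derivatives exist as limits \cite{Nemeth84},
and he studied converses to subdifferentiability theorems \cite{Nemeth86}, \cite{Nemeth87}.
As far as we know, these converses use stronger forms of subdifferentiability or
countability assumptions on the image space. Niculescu and Olteanu \cite[Problem 1]{NO}
ask whether an ordered Banach space is order complete if all continuous convex operators
into it are subdifferentiable.

For the pre-image space, it turns out that only its size matters. The monotone sequence
property yields the max-formula exactly on the Banach spaces of density at most $\aleph_1$,
and each higher degree of completeness has its own threshold (theorem \ref{ThmDensity}). In
particular, Minkowski differentiability is neither necessary nor sufficient. With no
completeness at all, an approximate max-formula holds exactly on the separable spaces
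(theorem \ref{ThmSeparable}). Above each threshold, there is a sublinear operator without
any linear minorant.

For the image space, we start from the weakest assumption at hand: each continuous
sublinear operator has one linear minorant. A Banach lattice has this property if, and only
if, it is Dedekind complete (theorem \ref{ThmLattice}). A normal cone in a space not
containing $\ell_\infty$ has it if, and only if, it is Daniell. This is part of theorem
\ref{ThmCones}, which also describes all closed convex cones for which one operator
realizes the max-formula of \cite{HS} for all scalarizations at once. For normal cones with
non-empty interior, the property is equivalent to the subdifferentiability of all
continuous convex operators (theorem \ref{ThmSolid}).

Section \ref{SecPrelim} fixes the terminology. Pre-image spaces are treated in section
\ref{SecDomain}, image spaces in section \ref{SecImage}. The last section deals with cones
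with non-empty interior and shows that the restrictions on the image space in section
\ref{SecImage} cannot be dropped.

\section{Preliminaries}
\label{SecPrelim}

\subsection{Image spaces}

Throughout, $X$ and $Z$ are real Banach spaces, $L(X,Z)$ is the space of continuous linear
operators, and $\dens X$ is the least cardinality of a dense subset of $X$. The space $Z$
is preordered by a closed convex cone $C$, and $[a,b] = \{z \mid a \leq z \leq b\}$. The
positive and negative dual cones are $C^+$ and $C^- = -C^+$. Since $C$ is closed,
inequalities pass to limits and can be tested with the elements of $C^+$.

The cone is pointed if $C \cap -C = \{0\}$. It is normal if there is $\gamma > 0$ such that
$0 \leq y \leq z$ implies $\|y\| \leq \gamma\|z\|$. A normal cone is pointed, and it
satisfies $\|z\| \leq (1+2\gamma)\max\{\|a\|, \|b\|\}$ for $z \in [a,b]$.

\begin{definition}
Let $\kappa$ be an infinite cardinal. A pointed cone $C$ is called $\kappa$-complete if,
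for each ordinal $0 < \beta < \kappa$, every decreasing family $(z_\alpha)_{\alpha<\beta}$
with a lower bound has an infimum. It is called chain complete if it is $\kappa$-complete
for all $\kappa$. A cone is called Daniell if every decreasing sequence with a lower bound
converges in norm.
\end{definition}

Every pointed cone is $\aleph_0$-complete, and $\aleph_1$-completeness is the monotone
sequence property. For singular $\kappa$, passing to cofinal subfamilies shows that
$\kappa$-completeness and $\kappa^+$-completeness coincide. Thus, only regular cardinals
need to be considered.

A Daniell cone is pointed, since $((-1)^nz)$ is decreasing for $z \in C \cap -C$. It is also
chain complete. Indeed, a decreasing family with a lower bound is a Cauchy net, for
otherwise it would contain a divergent decreasing sequence, and its limit is its infimum.
The next lemma is a variant of the classical fact that Daniell cones are normal.

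\begin{lemma}
\label{LemNormal}
Let $C$ be pointed, and let every decreasing sequence of non-empty order intervals have a
common point. Then $C$ is normal. This applies to every Daniell cone.
\end{lemma}

{\sc Proof.} For $e \in C$, the gauge $\|\cdot\|_e$ of $[-e,e]$ is a norm on
$Z_e = \bigcup_{t>0}[-te,te]$. If $\|z_{n+1}-z_n\|_e \leq 2^{-n-1}$, the intervals
$[z_n - 2^{-n}e, z_n + 2^{-n}e]$ decrease, and a common point is a $\|\cdot\|_e$-limit of
$(z_n)$. So $Z_e$ is complete. Its embedding into $Z$ has a closed graph because $C$ is
closed and pointed. Hence $[-e,e]$ is bounded in $Z$.

If $C$ were not normal, there would be $0 \leq y_n \leq z_n$ with $\|y_n\| = 1$ and
$\|z_n\| \leq 4^{-n}$. For $e = \sum 2^nz_n$, the interval $[0,e]$ would contain the
unbounded sequence $(2^ny_n)$. Finally, for a Daniell cone, the limit of the upper
endpoints is a common point of the intervals. \pend

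\subsection{Convex operators and their set-valued extensions}

The word `operator' always includes continuity. A convex operator on $X$ is a continuous
map $f \colon U \to Z$, with $U \subseteq X$ non-empty, open and convex, such that
$f(tx + (1-t)y) \leq tf(x) + (1-t)f(y)$ for $x, y \in U$, $t \in [0,1]$. A sublinear
operator is a positively homogeneous convex operator with $U = X$.

If $C$ is normal, then $f$ is locally Lipschitz. To see this, let $f$ be bounded on a ball
of radius $2r$, and take $x, y$ at distance $d > 0$ in the concentric ball of radius $r$.
Then
\[
f(y) - f(x) \leq \tfrac{d}{d+r}\left[f\left(y + \tfrac{r}{d}(y-x)\right) - f(x)\right],
\]
the same holds with $x$ and $y$ interchanged, and normality applies.

For $x_0 \in U$ and $\eps \geq 0$, let $\partial_\eps f(x_0)$ be the convex set of all
$T \in L(X,Z)$ for which there is $e \in Z$ with $\|e\| \leq \eps$ and
\[
\forall x \in U \colon T(x-x_0) \leq f(x) - f(x_0) + e.
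\]
The elements of $\partial f(x_0) = \partial_0 f(x_0)$ are the subgradients of $f$ at $x_0$.
For a sublinear operator $p$, the set $\partial p(0)$ consists of the linear minorants of
$p$. Replacing $x$ by $nx$, dividing by $n$ and letting $n \to \infty$ one obtains
\begin{equation}
\label{EqEpsSublinear}
\partial_\eps p(x_0) \subseteq \partial p(0).
\end{equation}

The set-valued extension of $f$ is given by $F(x) = f(x) + C$ for $x \in U$ and
$F(x) = \emptyset$ otherwise. For $z^* \in C^-\bs\{0\}$, put $\vp_{z^*} = -z^* \circ f$ and
$H(z^*) = \{z \mid z^*(z) \leq 0\}$. By \cite[Section 3]{HS}, the directional derivative
and the subdifferential of $F$ are
\[
F'_{z^*}(x_0,u) = \{z \in Z \mid \vp'_{z^*}(x_0,u) + z^*(z) \leq 0\}, \qquad
\partial_{z^*}F(x_0) = \partial\vp_{z^*}(x_0),
\]
and these formulas may be taken as definitions here. The max-formula
\cite[Theorem 3.10]{HS} provides, for each $u$ and each $z^*$ separately, an
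$x^* \in \partial_{z^*}F(x_0)$ with $F'_{z^*}(x_0,u) = \{z \mid x^*(u) + z^*(z) \leq 0\}$.
Its operator versions are the following.

\begin{definition}
A convex operator $f$ satisfies the max-formula if for all $x_0 \in U$, $u \in X$ there is
$T \in \partial f(x_0)$ with
\[
Tu = f'(x_0,u) := \inf\left\{\tfrac1t[f(x_0+tu) - f(x_0)] \mid t > 0, \; x_0 + tu \in U\right\}.
\]
It satisfies the strong max-formula if for all $x_0 \in U$, $u \in X$ there is
$T \in \partial f(x_0)$ with
\[
\forall z^* \in C^-\bs\{0\} \colon F'_{z^*}(x_0,u) = Tu + H(z^*).
\]
\end{definition}

The first notion is used for pointed cones only, and it says that $f'(x_0,u)$ exists and is
the greatest element of $\{Tu \mid T \in \partial f(x_0)\}$. The second one says that
$\vp'_{z^*}(x_0,u) = -z^*(Tu)$ for all $z^* \in C^-\bs\{0\}$, and it implies the first.

\section{The max-formula and the pre-image space}
\label{SecDomain}

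We begin with the positive part. Its proof is the method of iterated differentiation from
\cite{Feldman}, \cite{Borwein84}, with attention paid to the length of the iteration.

\begin{lemma}
\label{LemIterate}
Let $\kappa$ be uncountable, $\dens X \leq \kappa$, and let $C$ be normal and
$\kappa$-complete. Then every convex operator on $X$ with values in $Z$ satisfies the
max-formula.
\end{lemma}

{\sc Proof.} Infima of decreasing families with a common index set are additive.
Difference quotients of a convex map decrease as $t \downarrow 0$, and they are bounded
below by the quotients with $t < 0$. Therefore, directional derivatives exist and are
sublinear in the direction; no continuity is needed for this. For a sublinear map $q$ we
have $q'(v,\cdot) \leq q$ and $q'(v,\pm v) = \pm q(v)$.

Given $f$, $x_0$ and $u$, take a dense family $(u_\alpha)_{\alpha<\kappa}$ with $u_0 = u$.
Define a decreasing family $(q_\alpha)_{\alpha<\kappa}$ of sublinear maps by
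\[
q_0 = f'(x_0,\cdot), \qquad q_{\alpha+1} = q_\alpha'(u_\alpha,\cdot), \qquad
q_\beta = \inf_{\alpha<\beta}q_\alpha \;\text{ for limit ordinals } \beta < \kappa.
\]
The infima exist since $q_\alpha(x) \geq -q_\alpha(-x) \geq -q_0(-x)$. The set
$N_\alpha = \{x \mid q_\alpha(-x) = -q_\alpha(x)\}$ is a linear subspace on which
$q_\alpha$ is linear, and $u_\alpha \in N_{\alpha+1}$. If $x \in N_\alpha$ and
$\beta \geq \alpha$, then
\[
q_\alpha(x) = -q_\alpha(-x) \leq -q_\beta(-x) \leq q_\beta(x) \leq q_\alpha(x).
\]
Hence the $N_\alpha$ increase, and $Tx = q_\alpha(x)$ for $x \in N_\alpha$ defines a linear
map on their union $N$, which is dense. We have $Tu = f'(x_0,u)$ and
\[
\forall x \in N \cap (U - x_0) \colon Tx \leq q_0(x) \leq f(x_0+x) - f(x_0).
\]
This inequality for $\pm x$ and normality show that $T$ is continuous. Its continuous
extension to $X$ belongs to $\partial f(x_0)$. \pend

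The bound on the density cannot be improved for any Banach space. One operator, the
maximum of three linear functionals, shows this in all cases.

\begin{example}
\label{ExTriangles}
Let $\kappa$ be an infinite regular cardinal, and let $\Omega$ be the set of all triples
$\Delta = (\ell_1,\ell_2,\ell_3)$ of elements of the unit ball of $X^*$. Define
$p \colon X \to \ell_\infty(\Omega)$ by
\[
p(x)(\Delta) = \max\{\ell_1(x), \ell_2(x), \ell_3(x)\}.
\]
We say that a linear subspace $S \subseteq X$ determines $z \in \ell_\infty(\Omega)$ if
$z(\Delta) = z(\Delta')$ whenever $p(x)(\Delta) = p(x)(\Delta')$ for all $x \in S$. Let
$Z_\kappa$ be the norm closure of the set of functions determined by some subspace of
algebraic dimension less than $\kappa$. With the pointwise order, $Z_\kappa$ is a Banach
lattice containing the constants. Since $\R x$ determines $p(x)$, the map
$p \colon X \to Z_\kappa$ is a sublinear operator with Lipschitz constant $1$.

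The cone of $Z_\kappa$ is $\kappa$-complete. For $\kappa = \aleph_0$ there is nothing to
show. For uncountable $\kappa$, regularity implies that a sum of fewer than $\kappa$
subspaces of dimension less than $\kappa$ has dimension less than $\kappa$. So the closure
adds nothing, and $Z_\kappa$ contains the pointwise infimum of every non-empty bounded
family of fewer than $\kappa$ of its elements.
\end{example}

\begin{lemma}
\label{LemTriangles}
If $\dens X > \kappa$, then the operator $p \colon X \to Z_\kappa$ of example
\ref{ExTriangles} has no linear minorant.
\end{lemma}

{\sc Proof.} Assume that $T \in L(X,Z_\kappa)$ satisfies $T \leq p$. By separation, for
each $\Delta$ the functional $x \mapsto (Tx)(\Delta)$ is a convex combination of the three
members of $\Delta$.

Riesz's lemma gives unit vectors $(y_\alpha)_{\alpha<\kappa}$, each at distance at least
$\frac12$ from the span of its predecessors. The closure of a subspace of dimension less
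than $\kappa$ cannot contain all of them, since it is finite dimensional if
$\kappa = \aleph_0$ and has density less than $\kappa$ otherwise.

Each element of $Z_\kappa$ is determined by a subspace of dimension at most $\kappa$. Hence
there is a closed subspace $Y$ of density at most $\kappa$ which contains all $y_\alpha$
and determines all $Ty_\alpha$. Since $Y \neq X$, there are $\ell_0 \in Y^\perp$ and
$x \in X$ with $\|\ell_0\| = \frac12$ and $\ell_0(x) = 1$. Choose a subspace $S \ni x$ of
dimension less than $\kappa$ and a function $z$ determined by $S$ such that
$\|Tx - z\| < \frac16$.

By the second paragraph, two of the $y_\alpha$, say $v_1$ and $v_2$, are linearly
independent modulo $\cl S$. So there are $c > 0$ and $\ell_1, \ell_2 \in S^\perp$ of norm
at most $\frac12$ with $\ell_i(v_j) = c\delta_{ij}$. Put $\ell_3 = 0$. For each non-empty
proper subset $A$ of $\{1,2,3\}$, consider
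\[
\Delta_A = \left(\ell_i + \one_A(i)\ell_0\right)_{i=1,2,3} \in \Omega,
\]
and let $\mu^A_1, \mu^A_2, \mu^A_3$ be the weights of the corresponding convex combination.

For $y \in Y$, the number $p(y)(\Delta_A) = \max_i\ell_i(y)$ does not depend on $A$.
Therefore, neither does $(Tv_j)(\Delta_A) = c\mu^A_j$ for $j = 1,2$. We may thus write
$\mu^A_i = \mu_i$ for $i = 1,2,3$, and $x \in S$ gives
\[
(Tx)(\Delta_A) = \sum_{i \in A}\mu_i.
\]
For $s \in S$, the number $p(s)(\Delta_A) = \max\{0,\ell_0(s)\}$ does not depend on $A$
either, hence neither does $z(\Delta_A)$. So any two of the sums $\sum_{i\in A}\mu_i$
differ by less than $\frac13$. But if $\mu_i$ is the smallest weight, then $A = \{i\}$
gives at most $\frac13$, and its complement gives at least $\frac23$. This is a
contradiction. \pend

We arrive at the first main result.

\begin{theorem}
\label{ThmDensity}
Let $\kappa$ be an uncountable regular cardinal. For a Banach space $X$, the following are
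equivalent:

(a) $\dens X \leq \kappa$.

(b) Every convex operator on $X$ with values in a Banach space with a normal
$\kappa$-complete cone satisfies the max-formula.

(c) Every sublinear operator from $X$ into a Banach lattice with a $\kappa$-complete cone
has a linear minorant.
\end{theorem}

{\sc Proof.} Lemma \ref{LemIterate} gives (a) $\Rightarrow$ (b), the choice $x_0 = 0$ gives
(b) $\Rightarrow$ (c), and lemma \ref{LemTriangles} gives (c) $\Rightarrow$ (a). \pend

\begin{corollary}
The max-formula holds on $X$ for all normal cones with the monotone sequence property if,
and only if, $\dens X \leq \aleph_1$. For $X = \ell_\infty$ and for $X = L^\infty[0,1]$,
this statement is equivalent to the continuum hypothesis.
\end{corollary}

{\sc Proof.} Take $\kappa = \aleph_1$. Both spaces have density $2^{\aleph_0}$. \pend

\begin{remark}
The space $\ell_1(\omega_1)$ is covered by the corollary although its norm is nowhere
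G\^ateaux differentiable. The Hilbert space $\ell_2(\omega_2)$ is not: it carries a
sublinear operator into a Dedekind $\sigma$-complete Banach lattice which, by
\eqref{EqEpsSublinear}, has no subgradient and no approximate subgradient at any point.
Yet all sets $\partial_{z^*}F(x_0)$ of its set-valued extension are non-empty.

Thus, the three requirements, as they are listed in \cite{HS}, do not suffice on their own.
This does not affect results with a further countability assumption on the cone. For
instance, if $C$ admits a strictly positive functional, then decreasing families of
uncountable cofinality are eventually constant, and the monotone sequence property
implies chain completeness.
\end{remark}

It remains to consider $\kappa = \aleph_0$, that is, cones without any completeness.
Directional derivatives in $Z$ may then fail to exist. We replace them by averaged
derivatives, in the spirit of the Steiner point of a convex body.

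\begin{lemma}
\label{LemAverage}
Let $X$ be separable, $C$ normal, $f \colon U \to Z$ a convex operator, $x_0 \in U$ and
$u \in X$. Then there are $\eps_n \to 0$ and a bounded sequence of operators
$T_n \in \partial_{\eps_n}f(x_0)$ such that
\begin{equation}
\label{EqApproxMax}
\forall z^* \in C^-\bs\{0\} \colon \lim_{n\to\infty} -z^*(T_nu) = \vp'_{z^*}(x_0,u).
\end{equation}
\end{lemma}

{\sc Proof.} Let $f$ have Lipschitz constant $L$ on a ball around $x_0$, and let $B$ be the
open concentric ball of half the radius. Choose vectors $v_k$ with dense span and
$\sum\|v_k\| \leq 1$, and independent random variables $\xi_k$, uniformly distributed on
$[-1,1]$. For small $t > 0$ put
\[
w = t^2\sum_k\xi_kv_k, \qquad g(y) = \E f(y+w) \quad (y \in B).
\]
Then $g$ is convex, has Lipschitz constant $L$, and $\|g - f\| \leq Lt^2$ on $B$. Write
$w_k = w - t^2\xi_kv_k$. Integrating over $\xi_k$ first, we see that $g$ has the derivative
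\[
\frac{1}{2t^2}\,\E\left[f(y + w_k + t^2v_k) - f(y + w_k - t^2v_k)\right]
\]
along $v_k$, and this is continuous in $y$. Hence
$(\tau_1,\dots,\tau_n) \mapsto g(y + \sum_{k \leq n}\tau_kv_k)$ is continuously
differentiable for each $n$. Since $g$ is Lipschitz and the $v_k$ have dense span, $g$ is
G\^ateaux differentiable on $B$. Let $T$ be its derivative at $y = x_0 + tu$. Then
$\|T\| \leq L$.

For $x \in U$ and small $\lambda > 0$,
\[
y + w + \lambda(x-y) = (1-2\lambda)(y+w) + \lambda x + \lambda(y+2w).
\]
Apply the convexity of $f$, take expectations, subtract $g(y)$, divide by $\lambda$ and let
$\lambda \downarrow 0$. This gives
\[
T(x-y) \leq f(x) + \E\left[f(y+2w) - 2f(y+w)\right].
\]
Thus $T(x-x_0) \leq f(x) - f(x_0) + e$, where
$e = tTu + f(x_0) + \E[f(y+2w) - 2f(y+w)]$ satisfies $\|e\| \leq 2L(t\|u\| + t^2)$.
Moreover, the convexity of $g$ implies
\[
\tfrac1t\left[g(x_0+tu) - g(x_0)\right] \leq Tu \leq
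\tfrac1t\left[g(x_0+2tu) - g(x_0+tu)\right].
\]
Replacing $g$ by $f$ changes each bound by at most $2Lt$ in norm. So, after $-z^*$ is
applied, both bounds tend to $\vp'_{z^*}(x_0,u)$ as $t \downarrow 0$. Take $t = 1/n$ for
large $n$. \pend

\begin{theorem}
\label{ThmSeparable}
For a Banach space $X$, the following are equivalent:

(a) $X$ is separable.

(b) For every convex operator $f$ on $X$ with values in a Banach space with a normal cone,
every $x_0 \in U$ and every $z^* \in C^-\bs\{0\}$,
\begin{equation}
\label{EqRecover}
\partial_{z^*}F(x_0) =
\bigcap_{\eps>0}\cl_{w^*}\{-z^*\circ T \mid T \in \partial_\eps f(x_0)\}.
\end{equation}

(c) Every sublinear operator from $X$ into a Banach lattice has a linear minorant.
\end{theorem}

{\sc Proof.} (a) $\Rightarrow$ (b): Let $K$ be the right hand side of \eqref{EqRecover}. It
is convex and weak$^*$ closed. If $T \in \partial_\eps f(x_0)$, then $-z^*\circ T$ is an
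$\eps\|z^*\|$-subgradient of $\vp_{z^*}$ at $x_0$, and these form a weak$^*$ closed set.
Hence $K \subseteq \partial\vp_{z^*}(x_0)$. Given $u$, the sequence $(-z^*\circ T_n)$ from
lemma \ref{LemAverage} has a weak$^*$ cluster point $x^*$. It lies in $K$, and
$x^*(u) = \vp'_{z^*}(x_0,u)$ by \eqref{EqApproxMax}. So $K$ and $\partial\vp_{z^*}(x_0)$
have the same support function and are equal.

(b) $\Rightarrow$ (c): We may assume $Z \neq \{0\}$, so that $C^- \neq \{0\}$. The left
hand side of \eqref{EqRecover} is non-empty, and \eqref{EqEpsSublinear} applies.

(c) $\Rightarrow$ (a): This is lemma \ref{LemTriangles} with $\kappa = \aleph_0$. \pend

\section{The max-formula and the image space}
\label{SecImage}

Now the image space is fixed and the pre-image space varies.

\begin{definition}
The pair $(Z,C)$ has the minorant property if every sublinear operator from every Banach
space into $Z$ has a linear minorant.
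\end{definition}

This property does not allow us to prescribe even one value of the minorant. To extract
information from it, we use a direct sum with so many summands that a minorant has to
repeat itself. The following partition lemma, a form of the diagonal argument in K\"onig's
theorem on cardinals, controls the position of the repetitions.

\begin{lemma}
\label{LemKoenig}
Let $D$ be a non-empty set, $\Theta$ a well-ordered set and $c \colon D^\Theta \to \Theta$
a function. Then there are $\theta \in \Theta$ and elements $i_d \in D^\Theta$, $d \in D$,
which all agree on $\{\eta \mid \eta < \theta\}$ and satisfy $i_d(\theta) = d$ and
$c(i_d) = \theta$.
\end{lemma}

{\sc Proof.} Otherwise, we can choose $j(\theta) \in D$ recursively such that no
$i \in D^\Theta$ which agrees with $j$ on $\{\eta \mid \eta \leq \theta\}$ has
$c(i) = \theta$. The choice $i = j$, $\theta = c(j)$ gives a contradiction. \pend

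\begin{theorem}
\label{ThmMeasure}
Let $C$ be normal, and let $(Z,C)$ have the minorant property. If $\A$ is an algebra of
subsets of a non-empty set $\Omega$ and $m \colon \A \to C$ is finitely additive, then
there is a positive $T \in L(\ell_\infty(\Omega),Z)$ with $T\one_A = m(A)$ for all
$A \in \A$.
\end{theorem}

{\sc Proof.} Put $V = \ell_\infty(\Omega)$, well-order $\Theta = L(V,Z)$, and let
$D = \A\times\N$ and $I = D^\Theta$. We label each pair $i \neq j$ in $I$ with a set
$A_{ij} \in \A$. Let $\theta$ be the first place at which $i$ and $j$ differ. If
$i(\theta)$ and $j(\theta)$ have the same first component $A$, put $A_{ij} = A$. Otherwise,
put $A_{ij} = \emptyset$.

For $\omega \in \Omega$ and $J \subseteq I$, call $\xi \in \Omega^J$ $\omega$-admissible if,
for all $i \neq j$ in $J$,
\[
\omega \in A_{ij} \quad\Rightarrow\quad \xi_i \in A_{ij} \;\text{ or }\; \xi_j \in A_{ij}.
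\]
This property is preserved by restriction, and also by extension with the value $\omega$ at
all new indices. For a finitely supported family $x = (x_i)_{i\in I}$ in $V$ define
\[
h_x(\omega) = \sup\Big\{\sum_i x_i(\xi_i) \;\Big|\;
\xi \in \Omega^I \text{ is $\omega$-admissible}\Big\}.
\]
This is sublinear in $x$, and $|h_x - h_y| \leq \|x-y\|_1 = \sum_i\|x_i-y_i\|$. By the
preceding observation, $I$ can be replaced in the supremum by the finite support $J$ of
$x$. Hence $h_x(\omega)$ depends only on which of the finitely many sets $A_{ij}$,
$i, j \in J$, contain $\omega$. So $h_x$ is an $\A$-simple function, and
\[
P(x) = \int h_x\,dm \in Z
\]
is a finite sum. The map $P$ is sublinear and satisfies
$\pm(P(x) - P(y)) \leq \|x-y\|_1m(\Omega)$. By normality, it is Lipschitz and extends to a
sublinear operator on $\ell_1(I;V)$.

Take a linear minorant of $P$, and let $T_i \in \Theta$ be its restriction to the $i$-th
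summand. Lemma \ref{LemKoenig} with $c(i) = T_i$ gives an operator $T$ and distinct indices
$i_{(A,n)}$ such that $T_{i_{(A,n)}} = T$ for all $(A,n)$. For $n \neq n'$, the pair
$i_{(A,n)}, i_{(A,n')}$ has the label $A$.

Families $x$ with a single non-zero entry show that $Tv \leq (\sup v)\,m(\Omega)$ for
$v \in V$. Hence $T$ is positive and $T\one_\Omega = m(\Omega)$. Next, let $x$ have the
entry $\one_{\Omega\bs A}$ at $i_{(A,1)},\dots,i_{(A,n)}$ and $0$ elsewhere. If
$\omega \in A$ and $\xi$ is $\omega$-admissible, at most one of the $n$ corresponding
coordinates of $\xi$ lies outside $A$. Thus $h_x \leq \one_A + n\one_{\Omega\bs A}$, and
\[
nT\one_{\Omega\bs A} \leq P(x) \leq m(A) + n\,m(\Omega\bs A).
\]
Dividing by $n$ and letting $n \to \infty$, we obtain
$T\one_{\Omega\bs A} \leq m(\Omega\bs A)$, that is, $T\one_A \geq m(A)$. The same argument
for $\Omega\bs A$ in place of $A$ gives $T\one_A \leq m(A)$. \pend

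The second main result is a converse to Valadier's theorem.

\begin{theorem}
\label{ThmLattice}
For a Banach lattice $Z$ with positive cone $C$, the following are equivalent:

(a) $Z$ is Dedekind complete.

(b) Every convex operator with values in $Z$ satisfies the max-formula.

(c) Every convex operator with values in $Z$ has a subgradient at every point.

(d) $(Z,C)$ has the minorant property.
\end{theorem}

{\sc Proof.} Lemma \ref{LemIterate} with a sufficiently large $\kappa$ gives
(a) $\Rightarrow$ (b), and (b) $\Rightarrow$ (c) $\Rightarrow$ (d) is clear.

(d) $\Rightarrow$ (a): It suffices to find a supremum for each non-empty set
$B \subseteq [0,e]$, where $e \in C\bs\{0\}$. By Kakutani's theorem (see \cite{MN}), the
ideal generated by $e$ can be identified, as a vector lattice, with a space $C(K)$ in such
a way that $e = \one_K$. Put $\Omega = K\times[0,1)$ and
\[
G_z = \{(k,t) \in \Omega \mid t < z(k)\} \quad\text{for } z \in [0,e].
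\]
Let $\A$ be the algebra generated by these sets. Since $G_e = \Omega$ and
$G_z \cap G_{z'} = G_{z\wedge z'}$, each $\one_A$ with $A \in \A$ is a linear combination
of functions $\one_{G_z}$. Therefore,
\[
m(A)(k) = \int_0^1\one_A(k,t)\,dt
\]
is a non-negative continuous function of $k$. So $m \colon \A \to C$ is finitely additive,
and $m(G_z) = z$.

Take $T$ from theorem \ref{ThmMeasure}, and put $W = \bigcup_{b\in B}G_b$ and
$y = T\one_W$. Positivity of $T$ gives $y \geq b$ for all $b \in B$. If $a$ is any upper
bound of $B$, then $W \subseteq G_{a\wedge e}$, hence $y \leq a\wedge e \leq a$. Thus
$y = \sup B$. \pend

\begin{remark}
All operators used in (d) are defined on the whole space, so the theorem answers
\cite[Problem 1]{NO} affirmatively for Banach lattices. In particular, $C(K)$ has the
minorant property if, and only if, $K$ is extremally disconnected. Without the lattice
assumption the answer is negative, since lemma \ref{LemIterate} covers all pointed closed
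cones in finite dimensions. Theorem \ref{ThmCones} identifies the appropriate substitute
for order completeness in spaces not containing $\ell_\infty$.
\end{remark}

As in \cite{HS}, we now admit cones which are neither normal nor pointed. We need a family
of operators of one variable; for their use in connection with directional derivatives
compare \cite{Nemeth84}.

\begin{example}
\label{ExSlopes}
Let $b_n \leq b_{n+1} \leq a_{n+1} \leq a_n$ for all $n$. Choose
$1 = t_1 > t_2 > \dots$ with $t_n \to 0$ and $\sum t_n(\|a_n\| + \|b_n\|) < \infty$. Put
$\sigma = a_n$ on $(t_{n+1},t_n]$ and $\sigma = b_n$ on $[-t_n,-t_{n+1})$. Then $\sigma$ is
increasing and Bochner integrable, so $f(t) = \int_0^t\sigma$ is a convex operator on
$(-1,1)$. For $0 < t < t_n$ we have $f(t) \leq ta_n$ and $f(-t) \leq -tb_n$. Hence
$T(1) \in \bigcap_n[b_n,a_n]$ for each $T \in \partial f(0)$. Moreover,
$\vp'_{z^*}(0,1) = \lim_n -z^*(a_n)$ for all $z^* \in C^-\bs\{0\}$.
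\end{example}

\begin{theorem}
\label{ThmCones}
Let $C$ be a closed convex cone in a Banach space $Z$, and let $N = C \cap -C$. The
following are equivalent:

(a) $N$ is complemented in $Z$, and the image of $C$ in $Z/N$ is a Daniell cone.

(b) Every convex operator with values in $Z$ satisfies the strong max-formula.

If $Z$ has no subspace isomorphic to $\ell_\infty$, for instance if $Z$ is separable or
reflexive, they are equivalent to

(c) Every convex operator with values in $Z$ has a subgradient at every point.

If, in addition, $C$ is normal, they are also equivalent to

(d) $(Z,C)$ has the minorant property.
\end{theorem}

{\sc Proof.} Clearly, (b) $\Rightarrow$ (c) $\Rightarrow$ (d) for every $Z$.

We first show that (c) implies that $N$ is complemented. Let $Q \colon Z \to Z/N$ be the
quotient map; the cone $Q(C)$ is closed and pointed. By the Bartle--Graves theorem
\cite{BG}, $Q$ has a continuous right inverse $\rho$. It is linear modulo $N$, hence a
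convex operator. If $T \in \partial\rho(0)$, then $x - QTx \in Q(C)$ for all $x \in Z/N$.
Applying this to $\pm x$ shows that $QT$ is the identity. So $z \mapsto z - TQz$ is a
continuous projection onto $N$.

Under each of (a), (b), (c) we can therefore write $Z = N \oplus Z_1$. Let $\pi$ be the
projection onto $Z_1$ along $N$. Then $z \in C$ if, and only if, $\pi z \in C \cap Z_1$,
and all elements of $C^-$ vanish on $N$. Passing from $f$, $T$ to $\pi f$, $\pi T$, we see
that each of (a), (b), (c) holds for $(Z,C)$ if, and only if, it holds for
$(Z_1, C\cap Z_1)$. Hence we may assume that $C$ is pointed. Then, by example
\ref{ExSlopes} and lemma \ref{LemNormal}, each of (a), (b), (c) implies that $C$ is normal.

(a) $\Rightarrow$ (b): The cone is chain complete, so lemma \ref{LemIterate} gives
$T \in \partial f(x_0)$ with $Tu = f'(x_0,u)$. This is the norm limit of the difference
quotients, whence $\vp'_{z^*}(x_0,u) = -z^*(Tu)$ for all $z^* \in C^-\bs\{0\}$.

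(b) $\Rightarrow$ (a): Let $(a_n)$ be decreasing with a lower bound $b$. Example
\ref{ExSlopes} with $b_n = b$ gives $y \in Z$ with $z^*(a_n) \to z^*(y)$ for all
$z^* \in C^-$. For a normal cone, $Z^* = C^+ - C^+$, and weakly convergent monotone
sequences converge in norm \cite[Chapter V]{Schaefer}. Thus $a_n \to y$.

It remains to show that a normal cone $C$ with (d) is Daniell if $Z$ does not contain
$\ell_\infty$. Suppose it is not. Then there is a decreasing sequence $(z_n)$ with a lower
bound $b$ such that $d_n = z_n - z_{n+1}$ satisfies $\inf_n\|d_n\| > 0$. For finite
$A \subseteq \N$ put
\[
m(A) = \sum_{n\in A}d_n, \qquad m(\N\bs A) = z_1 - b - m(A).
\]
This defines a finitely additive $C$-valued measure on the algebra of finite and cofinite
sets. Theorem \ref{ThmMeasure} gives $T \in L(\ell_\infty,Z)$ with $T\one_{\{n\}} = d_n$.
By Rosenthal's theorem \cite{Rosenthal}, a continuous linear operator on $\ell_\infty$ with
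$\inf_n\|T\one_{\{n\}}\| > 0$ is an isomorphism on $\ell_\infty(M)$ for some infinite
$M \subseteq \N$. This contradicts the assumption on $Z$. \pend

\section{Cones with non-empty interior}

In theorems \ref{ThmLattice} and \ref{ThmCones}, subdifferentiability leads to chain
completeness. If $Z$ is not a lattice and contains $\ell_\infty$, it need not even lead to
the monotone sequence property.

\begin{example}
\label{ExUltra}
Let $\lambda \colon \ell_\infty \to \R$ be the limit along a free ultrafilter, and order
$Z = \R\times\ell_\infty$ by
\[
C = \{(t,z) \mid z \geq 0, \; |t| \leq \lambda(z)\}.
\]
This cone is closed and normal, and $(0,\one_\N)$ is an interior point. The sequence
$(0,\one_{\{n,n+1,\dots\}})$ is decreasing and has the lower bounds $(\pm1,0)$. An infimum
$(t,z)$ would satisfy $z = 0$ and then both $t = 1$ and $t = -1$, so there is none.

Nevertheless, every convex operator $f = (f_0,f_1)$ with values in $Z$ has a subgradient at
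each $x_0 \in U$. Indeed, $f_1$ is a convex operator into $\ell_\infty$, and
$\psi_\pm = \lambda\circ f_1 \pm f_0$ are continuous convex functions. Take
$T_1 \in \partial f_1(x_0)$ by theorem \ref{ThmLattice}. Then $2\lambda\circ T_1$ is a
subgradient of $\psi_+ + \psi_-$ at $x_0$. The scalar sum rule gives
$2\lambda\circ T_1 = x^*_+ + x^*_-$ with $x^*_\pm \in \partial\psi_\pm(x_0)$. For
$T_0 = \frac12(x^*_+ - x^*_-)$ we have $\lambda\circ T_1 \pm T_0 = x^*_\pm$, and therefore
$(T_0,T_1) \in \partial f(x_0)$.
\end{example}

For such spaces, one cannot pass from linear minorants to subgradients by way of order
completeness. The next lemma provides a direct passage: it imitates a convex operator by a
sublinear one on the long diagonals of a direct sum.

\begin{lemma}
\label{LemHomogenize}
Let $C$ be normal and $e \in C$. Let $f \colon U \to Z$ be a convex operator such that $U$
contains the closed unit ball of $X$, and $\pm f(v) \leq \|v\|e$ on this ball. Then, for
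each set $J$, there are a sublinear operator $P \colon \ell_1(J;X) \to Z$ and numbers
$\eps_n \to 0$ such that
\[
P(x) \leq n\left(f(v) + \eps_ne\right)
\]
whenever $0 < \|v\| \leq 1$, $n$ entries of $x$ equal $v$, and all other entries vanish.
\end{lemma}

{\sc Proof.} For $\|v\| \leq \sigma$ put $g(\sigma,v) = \sigma f(v/\sigma)$, with
$g(0,0) = 0$. The map $g$ is continuous and sublinear on this cone. It decreases in
$\sigma$ since $f(0) = 0$, and $\pm g(\sigma,v) \leq \|v\|e$. On $[0,1)$ define
\[
\omega(t) = \frac{1}{\log(1/t)}, \quad \omega(0) = 0, \qquad
\nu(t) = t\omega(t), \qquad M(t) = \int_0^t\omega.
\]
Both $M' = \omega$ and $\nu' = \omega + \omega^2$ are increasing. Hence $M$ and $\nu$ are
convex and strictly increasing, $0 \leq M \leq \nu$, and $\nu(t) \to \infty$ as $t \to 1$.

For $\|v\| \leq r < s$ put
\[
\Gamma(s,r,v) = \int_0^1g\left(r^{1-\theta}s^\theta,v\right)d\theta, \qquad
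G(s,r,v) = \Gamma(s,r,v) + 2sM(r/s)\,e.
\]
The function $(r,s) \mapsto r^{1-\theta}s^\theta$ is superadditive and positively
homogeneous, and $g$ is sublinear and decreasing in $\sigma$. So $\Gamma$ and $G$ are
sublinear in $(s,r,v)$, and $G(s,0,0) = 0$. For $r > 0$ and $t = r/s$ we have
$\Gamma = \omega(t)\int_r^sg(\sigma,v)\,d\sigma/\sigma$, hence
\[
r\,\frac{\partial\Gamma}{\partial r} = \omega(t)\left[\Gamma - g(r,v)\right], \qquad
s\,\frac{\partial\Gamma}{\partial s} = \omega(t)\left[g(s,v) - \Gamma\right].
\]
Both brackets are at least $-2re$. The partial derivatives of $2sM(r/s)$ with respect to
$r$ and $s$ are $2\omega(t)$ and $2M(t) - 2\nu(t)$. Consequently,
\begin{equation}
\label{EqPartials}
\frac{\partial G}{\partial r} \geq 0, \qquad
\frac{\partial G}{\partial s} \geq -4\nu(r/s)\,e.
\end{equation}
These inequalities also hold at $r = 0$, where $v = 0$ and $\Gamma$ vanishes.

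For finitely supported $x \neq 0$, let $s(x)$ be the unique $s > \max_j\|x_j\|$ with
$\sum_j\nu(\|x_j\|/s) = 1$, and let $s(0) = 0$. This is a Luxemburg norm, and
$s(x) \leq 3\|x\|_1$ because $\nu(t) \leq t$ for $t \leq \frac13$. For $s > 0$ with
$s \geq s(x)$ put
\[
\Phi(s,x) = \sum_jG(s,\|x_j\|,x_j) + 4se.
\]
By \eqref{EqPartials}, $\Phi$ is increasing in $s$. Define $P(x) = \Phi(s(x),x)$ for
$x \neq 0$, and $P(0) = 0$. Then $P$ is positively homogeneous. For $x, y \neq 0$ and
$s = s(x) + s(y)$, the monotonicity of $\Phi$ in $s$, that of $G$ in $r$, and the
sublinearity of $G$ give, in this order,
\[
P(x+y) \leq \Phi(s,x+y) \leq \sum_jG\left(s,\|x_j\|+\|y_j\|,x_j+y_j\right) + 4se
\leq P(x) + P(y).
\]
From $M \leq \nu$ we obtain, for $x \neq 0$,
\begin{equation}
\label{EqPBound}
P(x) \leq \sum_j\Gamma(s(x),\|x_j\|,x_j) + 6s(x)e \leq 19\|x\|_1e.
\end{equation}
Hence $\pm(P(x) - P(y)) \leq 19\|x-y\|_1e$, and $P$ extends to a sublinear operator on
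$\ell_1(J;X)$.

Finally, let $x$ be as in the statement, and define $t_n$ by $n\nu(t_n) = 1$. Then
$t_n \to 0$ and $s(x) = \|v\|/t_n = n\omega(t_n)\|v\|$. The integrand of
$\Gamma(s(x),\|v\|,v)$ is $g(\|v\|t_n^{-\theta},v)$. It is at most $g(1,v) = f(v)$ if
$\theta \geq \omega(t_n)\log(1/\|v\|)$, and it is at most $f(v) + 2\|v\|e$ for all
$\theta$. Since $\|v\|\log(1/\|v\|) \leq 1$, the integral is at most
$f(v) + 2\omega(t_n)e$. Now \eqref{EqPBound} gives the assertion with
$\eps_n = 8\omega(t_n)$. \pend

\begin{theorem}
\label{ThmSolid}
For a normal cone $C$ with non-empty interior, the following are equivalent:

(a) Every convex operator with values in $Z$ has a subgradient at every point.

(b) Every sublinear operator with values in $Z$ is the pointwise maximum of its linear
minorants.

(c) $(Z,C)$ has the minorant property.
\end{theorem}

{\sc Proof.} (a) $\Rightarrow$ (b): If $p$ is sublinear and $T \in \partial p(u)$, the
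subgradient inequality at $0$ and $2u$ gives $Tu = p(u)$, and then $T \leq p$. The
implication (b) $\Rightarrow$ (c) is clear.

(c) $\Rightarrow$ (a): Let $e$ be an interior point of $C$. Replace $f$ by
$v \mapsto f(x_0+\delta v) - f(x_0)$ with a small $\delta > 0$, and $e$ by a large multiple.
Since $f$ is Lipschitz near $x_0$, we may then assume that $x_0 = 0$ and that lemma
\ref{LemHomogenize} applies. Choose an uncountable set $J$ of larger cardinality than
$L(X,Z)$, and take a linear minorant of $P$. Infinitely many of its restrictions to the
summands are equal to one operator $T$. For $0 < \|v\| \leq 1$, place $v$ at $n$ of these
indices. This gives $Tv \leq f(v) + \eps_ne$ for all $n$. Hence $T \leq f$ on the unit ball
and, by convexity, on $U$. \pend

\begin{remark}
Two questions are not settled here. We do not know whether the interior point can be
dispensed with in theorem \ref{ThmSolid}. Nor do we have an order-theoretic description of
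the minorant property for spaces which contain $\ell_\infty$ and are not lattices. By
example \ref{ExUltra}, such a description cannot include the monotone sequence property.
\end{remark}

\end{document}
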